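# TRAJECTORY AMPLIFICATION IN NONCONVEX FEDERATED LEARNING: A SHARP LOGARITHMIC SPEEDUP FROM LOCAL PROXIMAL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of finite-shot quantum federated learning restricts the local horizon by $\beta\eta\mathcal T\le 1/6$. Its guarantee therefore requires order $\beta\Delta_F/\epsilon^2$ communication rounds to reach an $\epsilon$-stationary point, whatever the shot budget. We determine how much can be gained by removing this restriction. We consider proximal local SGD with plain averaging, at least two participants per round, and any deterministic schedule with $\eta_t\le1/(\beta+\mu_t)$. The output may be the averaged model at any local step. For an explicit quantity $\Lambda$, once it exceeds an absolute constant, the optimal worst-case number of rounds is $\beta\Delta_F/(\epsilon^2(\Lambda+O(1)))$, up to rounding. With heterogeneity $\zeta^2$ and oracle variance $\sigma^2$, this quantity has order $\min\{\mathcal T,\ln(\epsilon/\sqrt{\zeta^2+\sigma^2/\mathcal T})\}$. Local updates thus give an unbounded speedup without any convexity, but the speedup is only logarithmic, even for identical clients with independent noise. This lower bound uses a constructed oracle. A second lower bound gives a logarithmic limit for adaptive schedules on an explicit Pauli-rotation circuit with two heterogeneous clients and exact gradients.

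## 1 INTRODUCTION

On a nonconvex objective, a small gradient error can grow exponentially along a client's trajectory. Two clients with the same data may then reach different stationary points, and their average need not be stationary. The time this takes limits the progress that one communication round can guarantee.

Anonymous (2027) study such trajectory-mediated errors in quantum federated learning (QFL), where gradients are estimated from $S$ measurement shots. They prove nonconvex stationarity for local proximal updates with time-varying learning rates $\eta_t$ and proximal coefficients $\mu_t$. Their drift recursion contains an amplification factor, but their condition $\beta\eta_t\mathcal T\le1/6$ keeps $(1+\beta\eta_t)^{\mathcal T}$ below $e^{1/6}$. The same condition makes the leading term of their bound at least $12\beta\Delta_F/T$ after $T$ rounds. Neither more shots nor more local steps reduce this term.

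A term of this order also appears in the best general nonconvex bounds for Local SGD known to us (Koloskova et al., 2020). It is reduced under weak convexity (Luo et al., 2025). We ask *how far longer local trajectories, more shots, and proximal schedules can reduce communication under smoothness alone.*

The central quantity is the distance between a client and noiseless gradient descent started at the broadcast model. Write $a=\beta\eta$. After $\tau$ steps this distance is of order at most $\beta^{-1}\sqrt{\zeta^2+a\sigma^2}\,(1+a)^\tau$. Until it reaches $\epsilon/\beta$, the averaged model makes essentially the same progress as gradient descent. We show that, in the worst case, all later steps of the round together contribute only $O(\epsilon^2/\beta)$ further descent.

We make four contributions.

- **A logarithmic speedup without convexity.** When heterogeneity and noise are small, a constant schedule with randomized stopping needs at most $\lceil\beta\Delta_F/(\epsilon^2(\Lambda-12))\rceil$ rounds, with $\Lambda$ defined in (2).
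- **A lower bound with the same leading constant.** With at least two participants, no admissible deterministic schedule improves $\Lambda$ by more than an additive constant. For identical clients and fixed $\sigma/\epsilon>0$, the speedup is $\frac12\ln\mathcal T-\frac12\ln\ln\mathcal T+O(1)$.
- **The role of the output rule.** If only the broadcast models of a deterministic schedule count, as in Anonymous (2027), the term $\beta\Delta_F/T$ is optimal up to a constant.
- **A circuit example.** With exact gradients, one circuit with two clients imposes a logarithmic limit on all admissible schedules, including adaptive ones.

Table 1: Comparison of guarantees when heterogeneity and noise are small.

| Work | Objective | Schedules | Result |
|---|---|---|---|
| Woodworth et al. (2020), Glasgow et al. (2022) | Convex | Constant | Matching bounds; error decays polynomially in $\mathcal T$ for identical clients |
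| Koloskova et al. (2020) | Nonconvex | $\beta\eta\mathcal T=O(1)$ | $O(\beta\Delta_F/\epsilon^2)$ rounds |
| Luo et al. (2025) | $\rho$-weakly convex | Constant | $O((\beta/\mathcal T+\rho)\Delta_F/\epsilon^2)$ rounds |
| Anonymous (2027) | Nonconvex | Proximal, $\beta\eta_t\mathcal T\le1/6$ | $O(\beta\Delta_F/\epsilon^2)$ rounds |
| **This paper** | **Nonconvex** | **Proximal, any horizon** | **$\beta\Delta_F/(\epsilon^2(\Lambda+O(1)))$ rounds, necessary and sufficient** |

## 2 PRELIMINARIES

There are $K$ equally weighted clients, and $F=\frac1K\sum_kF_k$. In round $t=0,\dots,T-1$, the server sends $\theta^{(t)}$ to a set $\mathcal S^{(t)}$ of $m$ clients. Each starts at $\theta_k^{(t,0)}=\theta^{(t)}$ and takes $\mathcal T_t$ steps of the FedProx recursion (Li et al., 2020):

$$\theta_k^{(t,\tau+1)}=\theta_k^{(t,\tau)}-\eta_t\big[\mathbf g_k^{(t,\tau)}+\mu_t(\theta_k^{(t,\tau)}-\theta^{(t)})\big].\tag{1}$$

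The *averaged iterates* are $\bar\theta^{(t,\tau)}=\frac1m\sum_{k\in\mathcal S^{(t)}}\theta_k^{(t,\tau)}$ for $0\le\tau\le\mathcal T_t$. The next broadcast model is $\theta^{(t+1)}=\bar\theta^{(t,\mathcal T_t)}$. Taking $\mu_t=0$ gives FedAvg (McMahan et al., 2017).

A schedule $(\eta_t,\mu_t,\mathcal T_t)_{t<T}$ is *admissible* if

$$\mu_t\ge0,\qquad 0<\eta_t\le\frac1{\beta+\mu_t},\qquad1\le\mathcal T_t\le\mathcal T .$$

This keeps the first stepsize condition of Anonymous (2027) and drops the second. The memory factor $q_t=1-\eta_t\mu_t$ then satisfies $\beta\eta_t\le q_t\le1$. Schedules are deterministic except in Section 4.

## 3 FEDERATED LEARNING WITH LONG LOCAL TRAJECTORIES

### 3.1 ORACLE MODEL

**Assumption 3.1 (Initial gap).** $F(\theta^{(0)})-\inf F\le\Delta_F$.

**Assumption 3.2 (Smoothness).** Every $\nabla F_k$ is $\beta$-Lipschitz.

**Assumption 3.3 (Heterogeneity).** $\frac1K\sum_k\|\nabla F_k(\theta)-\nabla F(\theta)\|^2\le\zeta^2$ for all $\theta$.

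**Assumption 3.4 (Sampling and oracle).** The set $\mathcal S^{(t)}$ is a uniform $m$-subset, independent of earlier rounds. Given this set and all earlier steps, $\mathbf g_k^{(t,\tau)}$ has mean $\nabla F_k(\theta_k^{(t,\tau)})$ and variance at most $\sigma^2$.

In the finite-shot model of Anonymous (2027), $\sigma^2=\sigma_{\rm mb}^2/B+c_{\rm ps}d_q/S$, where $B$ is the batch size and $d_q$ counts the quantum parameters. They also assume a finite uniform bound on the oracle's second moment. Our upper bound does not need this, and our hard instances satisfy it.

An *instance* consists of objectives and oracles, in any finite dimension, that satisfy Assumptions 3.1–3.4. Let $T^\star$ be the least $T\ge1$ for which some admissible schedule guarantees, on every instance,

$$\mathbb E\min_{t<T,\ \tau\le\mathcal T_t}\|\nabla F(\bar\theta^{(t,\tau)})\|^2\le\epsilon^2 .$$

For $0<a\le1$, define $h(a)=a-a^2/4$ and $\nu(a)=\sqrt{\zeta^2+a\sigma^2}$. With $\ln_+=\max\{0,\ln\}$ and $\ln_+(\epsilon/0)=\infty$, set

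$$n(a)=\min\Big\{\mathcal T,\ \frac{\ln_+(\epsilon/\nu(a))}{\ln(1+a)}\Big\},\qquad \Lambda=\sup_{0<a\le1}h(a)\,n(a).\tag{2}$$

Here $h(a)$ is the descent that one gradient step guarantees, in units of $\epsilon^2/\beta$. The factor $n(a)$ counts the steps available before clients can separate.

### 3.2 CONVERGENCE ANALYSIS

**Trajectory amplification.** We measure drift from a moving reference point. Let $z_0=\theta^{(t)}$ and $z_{\tau+1}=z_\tau-\eta_t\nabla F(z_\tau)$.

**Lemma 3.5 (Distance from gradient descent).** *If $\mu_t=0$ and $\eta_t=a/\beta$, then on every instance*

$$\mathbb E\|\bar\theta^{(t,\tau)}-z_\tau\|^2\le\frac{3\nu(a)^2}{2\beta^2}(1+a)^{2\tau}.$$

**Theorem 3.6 (Logarithmic speedup).** *Let $1\le m\le K$, $\Lambda>12$, and*

$$T\ge\frac{\beta\Delta_F}{\epsilon^2(\Lambda-12)}.$$

*There is a constant admissible schedule with $\mu_t=0$, and a random index $(\hat t,\hat\tau)$ drawn before training, such that $\mathbb E\|\nabla F(\bar\theta^{(\hat t,\hat\tau)})\|^2\le\epsilon^2$ on every instance.*

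This output needs no extra communication. The server ends round $\hat t$ after $\hat\tau$ steps and returns the average.

**A matching lower bound.** The hard instance has a long slope and one unstable group of coordinates for each long round. Heterogeneity or noise moves the clients in mutually orthogonal unstable directions. Once these displacements have grown, a barrier stops every client on the slope. The barrier vanishes at their average, which therefore still has a large gradient.

**Theorem 3.7 (Limit for every schedule).** *Let $2\le m\le K$, $\delta>0$, and*

$$T\le\frac{\beta\Delta_F}{\epsilon^2(\Lambda+800)}.$$

*For every admissible deterministic schedule of $T$ rounds, there is an instance on which, with probability at least $1-\delta$,*

$$\|\nabla F(\bar\theta^{(t,\tau)})\|\ge\epsilon\qquad\text{for all }t<T,\ \tau\le\mathcal T_t .$$

*Its oracles are bounded and memoryless, and different calls use independent randomness. If $\zeta=0$, all clients have the same objective and the same oracle. If $\sigma=0$, the conclusion holds surely.*

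**Corollary 3.8 (Optimal number of rounds).** *If $m\ge2$ and $\Lambda>12$, then*

$$\frac{\beta\Delta_F}{\epsilon^2(\Lambda+800)}\le T^\star\le\Big\lceil\frac{\beta\Delta_F}{\epsilon^2(\Lambda-12)}\Big\rceil .$$

*With $L=\ln\big(\epsilon/\sqrt{\zeta^2+\sigma^2/\mathcal T}\big)$, the quantity $\Lambda$ has the following properties.*

1. *If $L\ge1$, then $\frac34\min\{\mathcal T,L\}\le\Lambda\le\frac98\min\{\mathcal T,L\}$.*
2. *If $\zeta=0$ and $\sigma/\epsilon>0$ is fixed, then $\Lambda=\frac12\ln\mathcal T-\frac12\ln\ln\mathcal T+O(1)$ as $\mathcal T\to\infty$.*
3. *If $\sigma=0$, $0<\zeta<\epsilon$, and $\mathcal T$ is large enough, then $\Lambda=\kappa\ln(\epsilon/\zeta)$, where $\kappa=\max_{0<a\le1}h(a)/\ln(1+a)\approx1.089$.*

**Remark 3.9 (Finite-shot dependence).** For identical clients and full batches, $L=\frac12\ln(\epsilon^2S\mathcal T/(c_{\rm ps}d_q))$. A guarantee based on Assumptions 3.1–3.4 can therefore save a large factor $H$ in rounds only if $S\mathcal T\ge e^{\Omega(H)}c_{\rm ps}d_q/\epsilon^2$.

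**Remark 3.10 (Proximal schedules).** The upper bound uses $\mu_t=0$, while the lower bound allows every proximal schedule. A proximal term slows amplification but also limits progress along the slope. Tuning or annealing it adds at most a constant to the worst-case speedup.

**Partial client participation.** The condition $m\ge2$ is necessary. If $m=1$, $\zeta=0$, and $\mu_t=0$, then (1) is serial SGD. This needs $O(\beta\Delta_F(\epsilon^{-2}+\sigma^2\epsilon^{-4}))$ steps in total (Ghadimi & Lan, 2013), so its speedup is linear in $\mathcal T$. Adding a second participant reduces the worst-case speedup from linear to logarithmic.

**Broadcast iterates.** The measure $\mathcal G_T$ of Anonymous (2027) is a weighted average of $\mathbb E\|\nabla F(\theta^{(t)})\|^2$. The next result explains why Theorem 3.6 stops at a random local step.

**Proposition 3.11 (No speedup at fixed synchronization times).** *For every admissible deterministic schedule, there is a one-dimensional instance with identical clients and exact gradients such that $|F'(\theta^{(t)})|^2=\beta\Delta_F/(3T)$ for all $t\le T$.*

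## 4 A CIRCUIT EXAMPLE

The instance in Theorem 3.7 depends on the schedule. We now give one variational circuit that is hard for all admissible schedules at once.

Fix $N\ge2$. A data qubit is prepared in the state $R_y(y)R_y(\pm\zeta)|0\rangle$, where $y$ is trainable and $\pm\zeta$ is the angle-encoded feature of client $\pm$. A control qubit and $N$ further qubits are prepared in

$$\tfrac1{\sqrt2}\big(|0\rangle|+\rangle^{\otimes N}+|1\rangle|\mathrm{GHZ}_N\rangle\big).$$

Qubit $j$ then receives a trainable rotation $R_z(\theta_j)$. Writing $Z_0$ for the Pauli operator on the data qubit, we measure

$$M=\tfrac14\Big[Z_0-\tfrac2N|0\rangle\langle0|\textstyle\sum_jY_j+\tfrac2N|1\rangle\langle1|(I-Z_0)Y_1X_2\cdots X_N\Big],\qquad\|M\|\le1 .$$

The client objectives are the expectations $F_\pm(\theta,y)=G(\theta,y\pm\zeta)$, where

$$G(\theta,\phi)=\tfrac14\Big[\cos\phi-\tfrac1N\textstyle\sum_j\sin\theta_j+\tfrac1N(1-\cos\phi)\sin\big(\sum_j\theta_j\big)\Big].\tag{3}$$

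**Theorem 4.1 (Adaptive schedules on a circuit).** *Let $0<\zeta\le1/2$ and $\epsilon=1/(10\sqrt N)$. The objectives $F_\pm$ satisfy Assumptions 3.1–3.3 with $\beta=1$ and $\Delta_F=2$. Run (1) from the origin with both clients and exact gradients. Allow any adaptive choice of $\mu_t\ge0$, $0<\eta_t\le1/(1+\mu_t)$, and finite $\mathcal T_t$. If*

$$T\le\frac1{4000\,\epsilon^2\ln(3/\zeta)},$$

*then every averaged iterate has gradient norm greater than $\epsilon$.*

For small $\epsilon$, $\zeta\le\epsilon^2$, and large $\mathcal T$, this matches Theorem 3.6 up to a constant factor and rounding.

## 5 CONCLUSION

With small heterogeneity and noise, one round of averaged local training guarantees $(\Lambda+O(1))\epsilon^2/\beta$ descent in the worst case. The usual short-horizon condition gives up a logarithmic factor, which longer trajectories and randomized stopping recover. With two or more participants, trajectory amplification prevents any admissible deterministic schedule from gaining more.

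## A RELATED WORK

**Lower bounds for local updates.** Woodworth et al. (2020) and Glasgow et al. (2022) determine the rate of Local SGD for identical convex clients. Karimireddy et al. (2020) and Patel et al. (2026) prove convex lower bounds using pairs of oppositely perturbed clients, a device we also use in Section 4. Wang (2026) finds the exact bias–conditioning trade-off for local updates on strongly convex quadratics. Tovmasyan et al. (2026) prove a nonconvex lower bound for a variant of SCAFFOLD with constant stepsize. Both Glasgow et al. (2022) and Fradin et al. (2025) note the lack of a nonconvex lower bound for Local SGD itself.

**Nonconvex upper bounds.** The bounds of Koloskova et al. (2020) and Anonymous (2027) retain a term of order $\beta\Delta_F/T$. Luo et al. (2025) replace $\beta$ there by $\beta/\mathcal T+\rho$ under $\rho$-weak convexity. This gives no improvement on the full smooth class, where $\rho=\beta$.

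**Techniques.** Comparing local SGD with a noiseless trajectory is the iterate-bias viewpoint of Glasgow et al. (2022). The descent coefficient $h(a)$ and its piecewise quadratic extremal example are due to Abbaszadehpeivasti et al. (2022). Drori & Shamir (2020) fit hard functions to SGD schedules and show that prescribed iterates can have large gradients. Proposition 3.11 is in that spirit. Frankle et al. (2020) observed empirically that independent SGD noise can make the average of two trained networks poor.

**Positioning of the present work.** The new elements are the long-horizon guarantee without convexity and a barrier that stops each client but vanishes at their average. Together they determine the speedup up to an additive constant.

## B DETAILS OF THE UPPER BOUND

In the proofs of Lemma 3.5, Theorems 3.6 and 3.7, and Proposition 3.11, we take $\beta=\epsilon=1$. The general case follows from the substitution $F_k(\theta)=(\epsilon^2/\beta)\tilde F_k(\beta\theta/\epsilon)$. It replaces $(\eta,\mu,\zeta,\sigma,\Delta_F)$ by $(\beta\eta,\mu/\beta,\zeta/\epsilon,\sigma/\epsilon,\beta\Delta_F/\epsilon^2)$ and preserves $\Lambda$.

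For $0<a\le1$ we have

$$\tfrac34a\le h(a)\le\min\{a,\tfrac34\},\qquad 1\le\frac{h(a)}{\ln(1+a)}\le1+\frac a4-\frac{a^2}8\le\frac98 .\tag{4}$$

The bounds on the ratio follow from $(1+a)^{-1}\le1-a/2$ and $\ln(1+a)\ge a/(1+a/2)$.

### B.1 Trajectory Amplification

*Proof of Lemma 3.5.* Put $e_k^\tau=\theta_k^{(t,\tau)}-z_\tau$, and let $\xi_k^\tau$ be the oracle error. Then

$$e_k^{\tau+1}=e_k^\tau-a\big[\nabla F_k(\theta_k^{(t,\tau)})-\nabla F_k(z_\tau)\big]-a\big[\nabla F_k(z_\tau)-\nabla F(z_\tau)\big]-a\xi_k^\tau .$$

Let $E_\tau^2=\mathbb E\frac1m\sum_{k\in\mathcal S^{(t)}}\|e_k^\tau\|^2$. The point $z_\tau$ is independent of $\mathcal S^{(t)}$, so the second bracket has root mean square at most $\zeta$. Conditional unbiasedness and Minkowski's inequality give

$$E_{\tau+1}^2\le\big((1+a)E_\tau+a\zeta\big)^2+a^2\sigma^2 .$$

Define $A_0=B_0=0$, $A_{\tau+1}=(1+a)A_\tau+a\zeta$, and $B_{\tau+1}^2=(1+a)^2B_\tau^2+a^2\sigma^2$. Induction and the triangle inequality in $\mathbb R^2$ give $E_\tau\le A_\tau+B_\tau$. Summing the geometric series,

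$$E_\tau\le\big(\zeta+\sigma\sqrt{a/2}\big)(1+a)^\tau\le\sqrt{3/2}\;\nu(a)(1+a)^\tau .$$

Jensen's inequality finishes the proof. □

### B.2 One-Round Descent and Stationarity

*Proof of Theorem 3.6.* Choose $a$ with $h(a)n(a)\ge\Lambda-\frac12$. Use $\eta_t=a$ and $\mathcal T_t=n:=\lfloor n(a)\rfloor$. Then $an\ge1$ and $\nu(a)(1+a)^n\le1$.

Fix a round. Write $g_\tau=\nabla F(z_\tau)$, $e_\tau=\bar\theta^{(t,\tau)}-z_\tau$, and $\pi_\tau=(1+a)^{\tau-n}$. By Lemma 3.5 and a geometric sum,

$$\mathbb E\|e_\tau\|^2\le\tfrac32\pi_\tau^2,\qquad\sum_{\tau<n}a\pi_\tau\le1 .\tag{5}$$

**Descent of the reference trajectory.** The function $\varphi=F+\frac12\|\cdot\|^2$ is convex and 2-smooth. Hence (Nesterov, 2004, Theorem 2.1.5)

$$\varphi(z)\ge\varphi(z')+\langle\nabla\varphi(z'),z-z'\rangle+\tfrac14\|\nabla\varphi(z)-\nabla\varphi(z')\|^2 .$$

Taking $z=z_\tau$ and $z'=z_{\tau+1}$ gives

$$\begin{aligned}F(z_\tau)-F(z_{\tau+1})&\ge\tfrac{1+2a-a^2}4\|g_\tau\|^2+\tfrac14\|g_{\tau+1}\|^2-\tfrac{1-a}2\langle g_\tau,g_{\tau+1}\rangle\\&\ge\tfrac{3a-a^2}4\|g_\tau\|^2+\tfrac a4\|g_{\tau+1}\|^2 .\end{aligned}$$

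Summing over $\tau$,

$$F(z_0)-F(z_n)\ge\tfrac a2\|g_0\|^2+h(a)\sum_{\tau=1}^{n-1}\|g_\tau\|^2 .\tag{6}$$

**Cost of averaging.** Smoothness and Young's inequality give

$$F(\theta^{(t+1)})\le F(z_n)+\tfrac1{16}\|g_n\|^2+\tfrac92\|e_n\|^2 .\tag{7}$$

Since $\|g_{\tau+1}\|\le(1+a)\|g_\tau\|$, we have $\|g_\tau\|\ge\pi_\tau\|g_n\|$. Also $(1+a)^n\ge2$ and $(1+a)^3-1\le7a$. Therefore

$$\sum_{\tau<n}a\pi_\tau\|g_\tau\|^2\ge\frac{a\big(1-(1+a)^{-3n}\big)}{(1+a)^3-1}\|g_n\|^2\ge\tfrac18\|g_n\|^2 .\tag{8}$$

Put $c_\tau=h(a)-a\pi_\tau/2\in(0,a]$. Combining (5)–(8),

$$\sum_{\tau=1}^{n-1}c_\tau\,\mathbb E\|g_\tau\|^2\le\mathbb E\big[F(\theta^{(t)})-F(\theta^{(t+1)})\big]+\tfrac{27}4 .$$

**Output.** Young's inequality gives

$$\frac{\|\nabla F(\bar\theta^{(t,\tau)})\|^2}{1+\pi_\tau}\le\|g_\tau\|^2+\frac{\|e_\tau\|^2}{\pi_\tau}.$$

With $\omega_\tau=c_\tau/(1+\pi_\tau)$, it follows from (5) that

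$$\sum_{\tau=1}^{n-1}\omega_\tau\,\mathbb E\|\nabla F(\bar\theta^{(t,\tau)})\|^2\le\mathbb E\big[F(\theta^{(t)})-F(\theta^{(t+1)})\big]+\tfrac{33}4 .$$

Moreover $\omega_\tau\ge h(a)-\frac32a\pi_\tau$, so $\sum_{\tau=1}^{n-1}\omega_\tau\ge(n-1)h(a)-\frac32\ge\Lambda-\frac72$. Draw $\hat t$ uniformly, and draw $\hat\tau$ independently with probabilities proportional to $\omega_\tau$. Telescoping over rounds gives

$$\mathbb E\|\nabla F(\bar\theta^{(\hat t,\hat\tau)})\|^2\le\frac{\Delta_F/T+33/4}{\Lambda-7/2}\le1 .\qquad\square$$

## C DETAILS OF THE LOWER BOUNDS

### C.1 Components of the Hard Instance

Fix an admissible schedule. Call round $t$ *long* if

$$\mu_t\le\frac1{\Lambda+280}\quad\text{and}\quad h(\eta_t)\mathcal T_t>\Lambda+605,$$

and *short* otherwise. The model has a coordinate $x\in\mathbb R$ and, for each long round, a register $y_t\in(\mathbb R^2)^D$. A register consists of $D\ge\max\{K,Tm^2/\delta\}$ planar *blocks*. All coordinates start at zero.

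We will define deterministic positions $0=x_0\le x_1\le\dots\le x_T$, the $x$-coordinates of the broadcast models. Within round $t$ we write $u=x-x_t$ and drop the index $t$.

In a long round, put $\ell=\ln_+(1/\nu(\eta))$. Since $h(\eta)\mathcal T>\Lambda$, the second entry attains the minimum in $n(\eta)$. Thus $\ell$ is finite, and by (4),

$$\Lambda':=\frac{h(\eta)\,\ell}{\ln(1+\eta)}\le\min\{\Lambda,\tfrac98\ell\}.\tag{9}$$

Set $s=e^{-\ell}/28\le\nu(\eta)/28$ and $\lambda=1-7s\ge\frac34$.

Let $R$ be the ramp with $R(0)=0$ and $R'(v)=4\min\{v,1-v\}_+$. It rises from 0 to 1 on $[0,1]$. It satisfies $0\le R'\le2=R'(\frac12)$ and $|R''|\le4$. Second derivatives are understood almost everywhere.

**Amplifier.** Define $w(0)=0$ and $w'(r)=\min\{\lambda r,\,1,\,(140-r)_+/2\}$ for $r\ge0$. Then $0\le w\le140$. The Hessian of $w(\|y\|)$ has eigenvalues $w''(r)$ and $w'(r)/r$, where $r=\|y\|$. Its norm is at most $\lambda$ everywhere and at most $\frac12$ when $r\ge2$.

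**Seed.** A long round has *type H* if $\zeta^2\ge\eta\sigma^2$, and *type N* otherwise.

For type H, let $v_k$ be the first coordinate of block $k$. Put $P(v)=R((v+1)/2)$, so that $P'(v)=(1-|v|)_+$. Client $k$ receives the term

$$Q_k(u,y)=-s\big[R(u-16)P(v_k)+R(u-19)(1-P(v_k))\big]\in[-s,0].$$

It is constant for $u\le16$ and for $u\ge20$. Differentiation gives

$$-2s\le\partial_uQ_k\le0,\qquad\|\nabla Q_k\|\le3s\le\zeta,\qquad\|\nabla^2Q_k\|\le7s .\tag{10}$$

For type N, set $Q_k=0$. When $17\le u\le19$ and $\|y\|<1$, the oracle adds $\pm sv/\sqrt\eta$ to the gradient in this register, with a uniform sign. The vector $v$ is chosen as follows.

- If $y=0$, it is the first basis vector of a uniformly random block.
- If $y$ has exactly one nonzero block, it is $y/\|y\|$ rotated by a right angle within that block.
- Otherwise it is zero.

This noise is centered and has variance at most $s^2/\eta\le\sigma^2$. The oracle adds no other noise.

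**Barrier.** Let $\mathcal C$ be the convex set of registers whose blocks all have norm at most 100. For a position $c$ chosen below, define

$$\chi(y)=R\big(\operatorname{dist}(y,\mathcal C)/32\big),\qquad b(u)=8R\big((u-c)/16\big).$$

Then $0\le b\le8$, $0\le b'\le1=b'(c+8)$, and $|b''|\le\frac18$. Outside a convex set, the Hessian of the distance to that set has norm at most the reciprocal distance. Together with $R'(v)\le4v$, this gives $\|\nabla\chi\|\le\frac1{16}$ and $\|\nabla^2\chi\|\le\frac1{128}$. Hence

$$\|\nabla^2(b\chi)\|\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14 .\tag{11}$$

### C.2 Reference Trajectories

For a long round, put $\Gamma(r)=qr+\eta w'(r)$ and start from $u_0=r_0=0$. For type H, let $\psi(u)=R(u-16)-R(u-19)$, and let $p(u,r)\in[0,2s]$ be the value of $-\partial_uQ_k$ at $v_k=r$. Define

$$u_{\tau+1}=qu_\tau+\eta\big(1+p(u_\tau,r_\tau)\big),\qquad r_{\tau+1}=\Gamma(r_\tau)+\eta s\,\psi(u_\tau)(1-r_\tau)_+ .\tag{12}$$

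For type N, define

$$u_{\tau+1}=qu_\tau+\eta,\qquad r_{\tau+1}=\Big(\Gamma(r_\tau)^2+\eta s^2\,\mathbf 1\{17\le u_\tau\le19,\ r_\tau<1\}\Big)^{1/2}.\tag{13}$$

Let $\tau_0$ be the first time with $u_\tau>20$. Let $\tau_1$ be the first time $\tau\ge\tau_0$ with $r_\tau\ge138$.

**Lemma C.1 (Separation time).** *In a long round:*

1. *$u_\tau$ increases, $u_{\tau_0}\le22$, and all increments from time $\tau_0$ onward are at most $\eta$;*
2. *$r_\tau\le140$ for all $\tau$, and $r_\tau\ge138$ for $\tau\ge\tau_1$;*
3. *$h(\eta)\tau_1\le\Lambda+605$, so $\tau_1<\mathcal T_t$.*

*Proof.* Since $\mu\le1/280$, the increment of $u$ lies in $[\eta/2,2\eta]$ while $u\le20$. Thus $u_{\tau_0}\le22$ and $\eta\tau_0\le41$. Afterward the increment is $\eta(1-\mu u_\tau)$, which is positive at $\tau_0$ and is multiplied by $q$ at each step. This proves part 1.

The map $\Gamma$ is nondecreasing because $q\ge\eta$ and $w''\ge-\frac12$. It satisfies $\Gamma(140)\le140$ and

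$$\Gamma(r)=\big(1+\eta(\lambda-\mu)\big)r\quad(r\le1),\qquad\Gamma(r)\ge r+\eta/4\quad(1\le r\le138).$$

The seed acts only when $r<1$, in which case the next value is at most 3. So $r_\tau$ is nondecreasing until it enters $[138,140]$, and it then stays there. This proves part 2.

At least $\lfloor1/\eta\rfloor\ge1/(2\eta)$ of the points $u_\tau$ lie in $[17,19]$, where $\psi=1$. If $r_{\tau_0}<\frac12$, each of these steps adds at least $\eta s/2$ to $r$ for type H, or $\eta s^2$ to $r^2$ for type N. In every case,

$$r_{\tau_0}\ge s/4=e^{-\ell}/112 .$$

Let $\gamma=1-(\lambda-\mu)=e^{-\ell}/4+\mu\le\frac12$. By concavity, $\ln(1+\eta(1-\gamma))\ge(1-\gamma)\ln(1+\eta)$. The number $n_1$ of further steps until $r\ge1$ is therefore at most

$$1+\frac{\ell+\ln112}{(1-\gamma)\ln(1+\eta)}.$$

By (9), $2\gamma\Lambda'\le\frac9{16}\ell e^{-\ell}+2\mu\Lambda\le3$. Using (4) and $(1-\gamma)^{-1}\le1+2\gamma$, we obtain

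$$h(\eta)n_1\le1+(1+2\gamma)\big(\Lambda'+\tfrac98\ln112\big)\le\Lambda+15 .$$

At most $548/\eta+1$ more steps bring $r$ to 138. Hence $h(\eta)\tau_1\le41+(\Lambda+15)+549=\Lambda+605$. □

Place the barrier at $c=u_{\tau_1}$. For $\tau\ge\tau_1$, keep the recursion for $r$ and replace the recursion for $u$ by

$$u_{\tau+1}=qu_\tau+\eta\big(1-b'(u_\tau)\big).\tag{14}$$

This map is nondecreasing. It sends $c$ to at least $c$, and $c+8$ to at most $c+8$. So $u_\tau$ is nondecreasing and stays in $[c,c+8]$.

In a short round, use $u_0=0$ and $u_{\tau+1}=qu_\tau+\eta$ throughout. Set $\tau_1=\mathcal T_t$. Let $\tau_0$ be the first time with $u_\tau>20$, or $\mathcal T_t$ if the round ends earlier.

For either kind of round, define $x_{t+1}=x_t+u_{\mathcal T_t}$.

### C.3 Verification of the Instance

*Proof of Theorem 3.7.* Define a slope $f$ with $f(0)=0$ as follows. In each round and for each $\tau_0\le\tau<\tau_1$, set

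$$f'(x_t+u)=-1+\min\{u-u_\tau,\ u_{\tau+1}-u\},\qquad u_\tau\le u\le u_{\tau+1}.$$

Call these the *curved intervals*. Elsewhere on $(-\infty,x_T+16]$, set $f'=-1$. Let $f'$ rise linearly to zero on $[x_T+16,x_T+17]$ and stay zero afterward. Then $|f''|\le1$, and $f'=-1$ at every reference point $x_t+u_\tau$ with $\tau\le\mathcal T_t$. The client objectives are

$$F_k=f(x)+\sum_{t\text{ long}}\Big[-w_t(\|y_t\|)+Q_{t,k}(x-x_t,y_t)+b_t(x-x_t)\chi(y_t)\Big].$$

**Smoothness and heterogeneity.** Round $t$ has up to three zones on the $x$-axis: the seed window $x_t+[16,20]$, its curved intervals, and the barrier zone $x_t+[c,c+16]$. They occur in this order within $[x_t+16,x_{t+1}+16]$. Hence all zones of all rounds have disjoint interiors.

The Hessian of $F_k$ is block diagonal across $x$ and the registers, except that $x$ couples to $y_t$ in the seed window and barrier zone of round $t$. In those zones $f''=0$. In a seed window the barrier of that round vanishes, so the coupled block has norm at most $\lambda+7s=1$. A barrier term vanishes on $\mathcal C$. Outside $\mathcal C$ we have $\|y_t\|>100$, so by (11) the barrier and amplifier together contribute at most $\frac14+\frac12$. Every other block has norm at most 1. The gradient is locally Lipschitz, so these bounds make it 1-Lipschitz.

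At each point at most one seed is active. Thus (10) gives Assumption 3.3, and the oracle satisfies Assumption 3.4. All gradients and noises are bounded. If $\zeta=0$, all long rounds have type N. If $\sigma=0$, they all have type H.

**Initial gap.** On a curved interval of length $v\le\eta_t$, the slope falls by $h(v)\le h(\eta_t)$. If $\mu_t\le1/(\Lambda+280)$, then $h(\eta_t)\tau_1\le\Lambda+605$, by Lemma C.1 or by the definition of a short round. In that case

$$f(x_t)-f(x_{t+1})\le22+(\Lambda+605)+8=\Lambda+635 .$$

Otherwise $x_{t+1}-x_t\le1/\mu_t\le\Lambda+280$, and the same bound holds. The terms belonging to each register sum to at least $-141$, and $F(0)=0$. Therefore

$$F(0)-\inf F\le T(\Lambda+776)+17\le T(\Lambda+800)\le\Delta_F .$$

**Dynamics.** We prove the following invariant by induction, outside an event of probability at most $m^2/D$ per round. At the start of round $t$:

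- the server has $x=x_t$;
- the registers of rounds $t,t+1,\dots$ are zero;
- each earlier register equals $rv$, where $0\le r\le140$ and the unit vector $v$ has $m$ blocks of norm $1/\sqrt m$.

Since $140/\sqrt m<100$, the earlier registers lie in the interior of $\mathcal C$. Their barriers therefore have zero gradient, and their seed windows have been passed. During round $t$, every client updates such a register along $v$ by the map

$$r\mapsto q_tr+\eta_tw'(r)+\eta_t\mu_tr^0,$$

where $r^0$ is its broadcast value and $w$ is its amplifier. This map is nondecreasing and preserves $[0,140]$. Later registers stay at zero, because their zones begin beyond $x_{t+1}$.

In a short round, every client consequently follows $x_t+u_\tau$.

In a long round, the barrier has zero gradient up to time $\tau_1$. Until then, (1) keeps each client's current register within one block, and its position and register norm obey (12) or (13). For type N this holds because the noise is orthogonal to the register. From time $\tau_1$ on, the register has distance at least 38 from $\mathcal C$, so $\chi\equiv1$ nearby. The client then follows (14), and its register norm still equals $r_\tau$.

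For type H, client $k$ uses block $k$. For type N, the clients draw their blocks independently, and these are distinct except with probability at most $m^2/D$. With distinct blocks, the averaged register has blocks of norm $r_\tau/m\le70$ in those $m$ positions and is zero elsewhere. At $\tau=\mathcal T_t$ this restores the invariant.

The total failure probability is at most $Tm^2/D\le\delta$. Outside that event, every register of every averaged iterate lies in $\mathcal C$. Since $f'=-1$ there and $\partial_uQ_k\le0$, we have $\partial_xF(\bar\theta^{(t,\tau)})\le-1$. □

### C.4 Evaluation of the Speedup

*Proof of Corollary 3.8.* The upper bound on $T^\star$ follows from Theorem 3.6. For the lower bound, suppose $T<\beta\Delta_F/(\epsilon^2(\Lambda+800))$. By (4), $\Lambda$ is $\frac98$-Lipschitz in $\ln\epsilon$, so the same inequality holds for some $\epsilon'>\epsilon$. Apply Theorem 3.7 at accuracy $\epsilon'$, choosing $\delta$ so that $(1-\delta)\epsilon'^2>\epsilon^2$.

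For property 1, put $H=\min\{\mathcal T,L\}\ge1$. If $a\le1/\mathcal T$, then $h(a)n(a)\le1$. Otherwise $\nu(a)\ge\nu(1/\mathcal T)$, and (4) gives $h(a)n(a)\le\frac98H$. For the lower estimate take $a=H/\mathcal T$. Then $h(a)\mathcal T\ge\frac34H$ and $\ln(\epsilon/\nu(a))\ge L-\frac12\ln H\ge\frac34H$.

For property 2, the choice $a=L/\mathcal T$ gives $\Lambda\ge L-\frac12\ln L$ for large $\mathcal T$. If $a\le L/(2\mathcal T)$, then $h(a)n(a)\le L/2$. For larger $a$, (4) gives

$$h(a)n(a)\le\big(1+\tfrac a4\big)\ln_+\frac{\epsilon}{\sigma\sqrt a}\le L-\tfrac12\ln L+O(1),$$

because $a\ln_+(\epsilon/(\sigma\sqrt a))$ is bounded. Finally, $L=\frac12\ln\mathcal T+O(1)$.

Property 3 is immediate from (2). □

### C.5 Broadcast Iterates

*Proof of Proposition 3.11.* After rescaling with $\epsilon^2=\beta\Delta_F/(3T)$, we need a 1-smooth function with gap at most $3T$ and derivative $-1$ at every broadcast model.

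In each round, start from $u_0=0$ and $g_0=1$. Given slopes $\alpha_\tau\in[-1,1]$, define

$$v_\tau=g_\tau-\mu u_\tau,\qquad u_{\tau+1}=u_\tau+\eta v_\tau,\qquad g_{\tau+1}=g_\tau+\alpha_\tau\eta v_\tau .$$

Then $v_{\tau+1}=(q+\eta\alpha_\tau)v_\tau\ge0$. Let $-F'$ interpolate the values $g_\tau\ge0$ linearly at the points $\theta^{(t)}+u_\tau$. This derivative is 1-Lipschitz, and (1) visits exactly these points.

Take $\alpha_\tau$ to be $2(\tau-\vartheta)+1$ clipped to $[-1,1]$. At $\vartheta=0$ we have $g_{\mathcal T_t}>1$, and at $\vartheta=\mathcal T_t$ we have $g_{\mathcal T_t}<1$. By continuity, some $\vartheta$ gives $g_{\mathcal T_t}=1$.

The steps with $\alpha_\tau<1$ come first, and all but the last of them have $\alpha_\tau=-1$. Their total length is at most $\eta\sum_\tau(1-\eta)^\tau\le1$, so they lower $g$ by at most 1. The remaining steps have slope 1 and restore $g$ to 1, so their total length is also at most 1. Within the round, $-F'$ is convex and equals 1 at both ends. Hence $F$ falls by at most 2 per round.

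Set $F'=-1$ to the left of $\theta^{(0)}$. After $\theta^{(T)}$, let $F'$ rise linearly to zero over a unit interval and stay zero. The gap is at most $2T+\frac12\le3T$. □

## D DETAILS OF THE CIRCUIT EXAMPLE

*Proof of Theorem 4.1.* Consider the Hessian of the bracket in (3). Its diagonal blocks have norms at most $2+1/N$ and $1+1/N$, and its off-diagonal block has norm at most $1/\sqrt N$. So $G$ is 1-smooth. It follows that $\|\nabla F_\pm-\nabla F\|=\frac12\|\nabla F_+-\nabla F_-\|\le\zeta$. Also $|G|\le1$.

The objectives are symmetric in the $\theta_j$, and $F_-(\theta,y)=F_+(\theta,-y)$. By induction, the two clients always have a common value $\theta_j=x/N$ for all $j$ and opposite values of $y$. Every averaged iterate therefore has $y=0$. If $|x|\le N$, then at such a point

$$\|\nabla F\|\ge\frac{\cos(x/N)-(1-\cos\zeta)}{4\sqrt N}>\frac1{10\sqrt N}=\epsilon .$$

Since $T\le N/(40\ln(3/\zeta))$, it suffices to show that $x$ stays within $40\ln(3/\zeta)$ of its broadcast value $x_0$ during each round.

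Put $a=\eta/4$, and let $\phi=y+\zeta$ for client $+$. Starting from $(x_0,\zeta)$, the update is

$$\begin{aligned}x^+&=x+a\big[\cos(x/N)-(1-\cos\phi)\cos x\big]-\eta\mu(x-x_0),\\ \phi^+&=\phi+a\big(1-\tfrac{\sin x}N\big)\sin\phi-\eta\mu(\phi-\zeta).\end{aligned}$$

Because $q\ge4a$, the first map is nondecreasing in $x$ and the second is nondecreasing in $\phi$. Moreover $|x^+-x_0|\le q|x-x_0|+3a$, so

$$|x_\tau-x_0|\le\min\{3a\tau,\ 3/(4\mu)\}.$$

This proves the claim when $\mu\ge1/40$.

Suppose $\mu<1/40$. On $[0,2\pi/3]$ we have $\sin\phi\ge0.4\phi$, so $\phi^+\ge(1+a/10)\phi$. The second map sends $\pi$ to at most $\pi$. Hence $\phi$ lies in $[2\pi/3,\pi]$ from some time $\tau_1$ onward, where $a\tau_1\le11\ln(3/\zeta)+\frac14$.

From that time on, $1-\cos\phi\ge\frac32$. The first map then decreases every even multiple of $\pi$ above $x_0$ and increases every odd multiple of $\pi$ below $x_0$. By monotonicity, $x$ cannot cross these points outward. Throughout the round,

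$$|x_\tau-x_0|\le3a\tau_1+2\pi\le40\ln(3/\zeta).\qquad\square$$

## E SCOPE AND LIMITATIONS

**Algorithm class.** The lower bounds concern recursion (1) with plain averaging and $\eta_t\le1/(\beta+\mu_t)$. They do not cover server stepsizes, control variates, or returning a single client's model.

**Noise model.** The noise in Theorem 3.7 satisfies the oracle assumption but is not the measurement noise of a circuit. That theorem limits what can be deduced from the assumptions. Theorem 4.1 uses an actual circuit, but its symmetry argument requires exact gradients.

**Regime.** The bounds match when $\Lambda$ is large. We do not determine the rate when $\Lambda\le12$, and we have not optimized the additive constants.
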